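# A Short Proof that Sets with Bounds are $n$-Polyhedric

Claude

*Autonomous unpublished manuscript*

Consider a Banach space that is a vector lattice in which the positive part is strongly-weakly sequentially continuous. A theorem of Wachsmuth states that every set with bounds in such a space is $n$-polyhedric for all $n$. We give a short, self-contained proof under the same assumptions. It rests on the central symmetry of order intervals and treats all $n$ at once, without induction. The argument also yields the polyhedricity of the intersection of such a set with a polyhedral set.

*Keywords:* Polyhedricity, $n$-polyhedric set, vector lattice, order interval, tangent cone.

*2020 Mathematics Subject Classification:* 46A55, 46A40, 46N10.

## 1. Introduction

Polyhedric sets go back to Mignot [4] and Haraux [3], who used them to differentiate metric projections in Hilbert spaces. Polyhedricity asks that a tangent direction lying in a hyperplane can be approximated by radial directions lying in the same hyperplane. Wachsmuth [6] introduced $n$-polyhedricity, in which $n$ hyperplanes have to be respected simultaneously. He later used it to derive second-order optimality conditions for problems with finitely many nonlinear constraints [7].

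The main result of [6], Theorem 4.18, says that sets with bounds are $n$-polyhedric for every $n$, provided that the underlying Banach space is a vector lattice with strongly-weakly sequentially continuous lattice operations. The only proof known to us is the original one. It passes through eleven lemmas and three inductions, and a large part of the work consists in replacing the given functionals by a specially arranged family.

Our purpose is to show that the functionals can be left as they are. For a tangent direction $v$, we consider the order interval from $\min(v,0)$ to $\max(v,0)$. A single truncation shows that radial directions are weakly dense in this interval. The interval is symmetric about $v/2$, and in finite dimensions a dense convex subset of a symmetric convex set contains the centre. Therefore some radial direction agrees *exactly* with $v$ on any prescribed finite family of functionals, and the theorem follows.

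Section 2 fixes the notation and states the two separation theorems that we use. The complete proof is in Subsection 3.2, and Subsection 3.3 describes what it owes to earlier work. Section 4, which is not needed for the proof, records some consequences.

## 2. Notation

Throughout, $X$ is a real Banach space with dual $X^\star$, and $\mathbb N_0=\{0\}\cup\mathbb N$. We write $\operatorname{cl}$ for the norm closure and $\rightharpoonup$ for weak convergence. The kernel of $\mu\in X^\star$ is $\mu^\perp$, and $\mathcal L(X,\mathbb R^m)$ is the space of bounded linear maps from $X$ to $\mathbb R^m$.

With a point $x$ of a closed convex set $K\subset X$ we associate the *radial cone* and the *tangent cone*
$$\mathcal R_K(x):=\{w\in X\mid x+t\,w\in K\text{ for some }t>0\},\qquad \mathcal T_K(x):=\operatorname{cl}\mathcal R_K(x).$$
Both are convex cones.

We use two external results. The first is the Hahn–Banach separation theorem. The second is proper separation in finite dimensions, see [5, Theorem 11.3].

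**(S1)** If $G\subset X$ is non-empty, closed and convex and $v\in X\setminus G$, then some $\mu\in X^\star$ satisfies $\langle\mu,g\rangle<\langle\mu,v\rangle$ for all $g\in G$.

**(S2)** If $M\subset\mathbb R^m$ is non-empty and convex, but not necessarily closed, and $z\in\mathbb R^m\setminus M$, then some $\xi\in\mathbb R^m$ satisfies $\xi^\top y\le\xi^\top z$ for all $y\in M$, with strict inequality for at least one $y\in M$.

## 3. Polyhedricity of sets with bounds

### 3.1. Definitions

The setting is that of [6, Section 4].

**Definition 3.1.** For $n\in\mathbb N_0$, a closed convex set $K\subset X$ is *$n$-polyhedric at* $x\in K$ if
$$\mathcal T_K(x)\cap N=\operatorname{cl}\big(\mathcal R_K(x)\cap N\big)\tag{1}$$
for every subspace $N=\bigcap_{i=1}^n\mu_i^\perp$ with $\mu_1,\dots,\mu_n\in X^\star$. For $n=0$, this means $N=X$.

Polyhedricity in the classical sense requires (1) only for $N=\mu^\perp$ with $\mu$ non-positive on $\mathcal T_K(x)$. It is thus implied by $1$-polyhedricity.

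A closed convex cone $C\subset X$ with $C\cap(-C)=\{0\}$ orders $X$ by $y\le z\Leftrightarrow z-y\in C$. The space is a *vector lattice* if any two elements $y,z$ have a least upper bound $\max(y,z)$. They then also have the greatest lower bound $\min(y,z)=-\max(-y,-z)$. Both operations commute with translations and with multiplication by positive scalars. The bijection $s\mapsto y+z-s$ reverses the order and swaps $y$ and $z$, whence
$$\max(y,z)+\min(y,z)=y+z.\tag{2}$$

**Definition 3.2.** A subset $K$ of the vector lattice $X$ is a *set with bounds* if $K=\underline K\cap\overline K$ for closed convex sets $\underline K,\overline K\subset X$ such that

- $\underline K+C\subset\underline K$, and $\min(y,z)\in\underline K$ for all $y,z\in\underline K$,
- $\overline K-C\subset\overline K$, and $\max(y,z)\in\overline K$ for all $y,z\in\overline K$.

The hypotheses of the theorem are the following, cf. [6, Assumptions 4.7 and 4.10].

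**Assumption 3.3.** *The space $X$ is a vector lattice in which $y_k\to y$ implies $\max(y_k,0)\rightharpoonup\max(y,0)$. Moreover, $K\subset X$ is a set with bounds and $x\in K$.*

Since $\max(y,z)=z+\max(y-z,0)$, this assumption and (2) give, for each fixed $z\in X$,
$$y_k\to y\quad\Longrightarrow\quad\max(y_k,z)\rightharpoonup\max(y,z)\ \text{ and }\ \min(y_k,z)\rightharpoonup\min(y,z).\tag{3}$$

### 3.2. The main theorem

For an element $v$ of a vector lattice $X$, consider the order interval
$$I(v):=\{u\in X\mid \min(v,0)\le u\le\max(v,0)\}.$$
It is convex and contains $0$. By (2), it has the symmetry
$$v-I(v)=I(v).\tag{4}$$

The first lemma is the lattice part of the proof.

**Lemma 3.4.** *Under Assumption 3.3, let $v\in\mathcal T_K(x)$. Then every $u\in I(v)$ is the weak limit of a sequence in $\mathcal R_K(x)\cap I(v)$.*

*Proof.* First, we have $I(w)\subset\mathcal R_K(x)$ for every $w\in\mathcal R_K(x)$. Indeed, if $y:=x+t\,w\in K$ with $t>0$ and if $z\in I(w)$, then
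$$\underline K\ni\min(x,y)\le x+t\,z\le\max(x,y)\in\overline K,$$
so $x+t\,z\in\underline K\cap\overline K=K$.

Now choose $w_k\in\mathcal R_K(x)$ with $w_k\to v$. Put $a:=\min(u,0)$, $b:=\max(u,0)$ and
$$u_k:=u+w_k-\max(w_k,b)-\min(w_k,a).\tag{5}$$
Since $u\in I(v)$, we have $\max(v,b)=\max(v,0)$ and $\min(v,a)=\min(v,0)$. Thus (3) and (2) give $u_k\rightharpoonup u$.

Using $u=a+b$ and (2), we can rewrite (5) in two ways:
$$u_k=a+\min(w_k,b)-\min(w_k,a)=b+\max(w_k,a)-\max(w_k,b).$$
As $a\le0\le b$, the first expression shows $u_k\ge a$ and $u_k\ge\min(w_k,b)\ge\min(w_k,0)$. The second shows $u_k\le b$ and $u_k\le\max(w_k,a)\le\max(w_k,0)$. Hence $u_k\in I(u)\subset I(v)$ and $u_k\in I(w_k)\subset\mathcal R_K(x)$. $\square$

The second lemma uses symmetry to turn approximation into equality. It involves no order structure.

**Lemma 3.5.** *Let $R\subset X$ be a convex cone, let $v\in X$, and let $S\subset X$ be a non-empty convex set with $v-S=S$. Suppose that every point of $S$ is the weak limit of a sequence in $R\cap S$. Then $Av\in AR$ for all $m\in\mathbb N$ and $A\in\mathcal L(X,\mathbb R^m)$.*

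*Proof.* Suppose that $Av\notin AR$. As $R$ is a cone, $Av/2$ lies outside the non-empty convex set $A(R\cap S)$. Take $\xi$ from (S2) and set $\ell:=\xi^\top A\in X^\star$. Then
$$\langle\ell,u\rangle\le\tfrac12\langle\ell,v\rangle\tag{6}$$
for all $u\in R\cap S$, with strict inequality at some $u_0\in R\cap S$. By passing to weak limits, (6) extends to all $u\in S$, in particular to $v-u_0$. This gives the contradiction
$$\langle\ell,v\rangle=\langle\ell,u_0\rangle+\langle\ell,v-u_0\rangle<\langle\ell,v\rangle.\qquad\square$$

Together, the two lemmas give [6, Theorem 4.18].

**Theorem 3.6.** *Under Assumption 3.3, the set $K$ is $n$-polyhedric at $x$ for every $n\in\mathbb N_0$.*

*Proof.* By (4) and Lemma 3.4, we can apply Lemma 3.5 to any $v\in\mathcal T_K(x)$ with $R=\mathcal R_K(x)$ and $S=I(v)$. Hence
$$A\,\mathcal T_K(x)=A\,\mathcal R_K(x)\qquad\forall m\in\mathbb N,\ A\in\mathcal L(X,\mathbb R^m).\tag{7}$$

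Let $N=\bigcap_{i=1}^n\mu_i^\perp$. The inclusion "$\supset$" in (1) holds because $\mathcal T_K(x)\cap N$ is closed. Suppose that some $v\in\mathcal T_K(x)\cap N$ lies outside $\operatorname{cl}(\mathcal R_K(x)\cap N)$. By (S1), there is $\mu_0\in X^\star$ with $\langle\mu_0,r\rangle<\langle\mu_0,v\rangle$ for all $r\in\mathcal R_K(x)\cap N$. But (7) with $A=(\mu_0,\mu_1,\dots,\mu_n)$ provides $r\in\mathcal R_K(x)$ with $Ar=Av$. This means $r\in N$ and $\langle\mu_0,r\rangle=\langle\mu_0,v\rangle$, a contradiction. $\square$

### 3.3. Relation to earlier work

Both lemmas have predecessors.

1. Truncating radial approximations is the classical technique of Mignot [4, Théorème 3.2] and Haraux [3]. By (2), the map $w_k\mapsto u_k$ in (5) is the truncation of [6, Lemma 4.15] with bounds $a$ and $b$. Equivalently, $u_k$ is the lattice median of $0$, $u$ and $w_k$, see [1]. Lemma 3.4 is closest to [6, Lemma 4.17], and its first step corresponds to [6, Lemmas 4.11 and 4.14]. The difference is that we approximate every point of $I(v)$, and not just $v$.

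2. Lemma 3.5 is in the spirit of Yamabe's theorem [8], by which finitely many continuous linear functionals can be interpolated from a convex set that is dense in a whole normed space. It expresses two standard facts in $\mathbb R^m$: the centre of a symmetric convex set is a relative interior point, and a convex set contains the relative interior of its closure. Relative interiors of finite-dimensional images of convex sets were studied systematically by Borwein and Lewis [2].

What we believe to be new is the use of the symmetry (4) to obtain (7), and with it Theorem 3.6. This shortens both halves of the original proof.

On the side of the functionals, [6] shows that a failure of $n$-polyhedricity with minimal $n$ is witnessed by a family in which each $\mu_i$ lies in the weak-$\star$ closure of the sum of the normal cone and the span of its predecessors. This takes Lemmas 4.1, 4.2, 4.4 and 4.5 there, including one induction, and two nested inductions follow in Theorem 4.18. All of this is replaced by Lemma 3.5 and one application of (S1).

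On the lattice side, Lemma 3.4 replaces Lemmas 4.11–4.17 of [6]. We need no tangent cones of $\underline K$ and $\overline K$, no preliminary order properties of $\mathcal T_K(x)$, and no passage to convex combinations between successive truncations.

## 4. Consequences

Property (7) is in fact a reformulation of higher-order polyhedricity, for arbitrary closed convex sets.

**Lemma 4.1.** *Let $K\subset X$ be closed and convex, $x\in K$ and $n\in\mathbb N_0$. Then $K$ is $n$-polyhedric at $x$ if and only if $A\,\mathcal T_K(x)=A\,\mathcal R_K(x)$ for all $A\in\mathcal L(X,\mathbb R^{n+1})$.*

*Proof.* Sufficiency is the second paragraph of the proof of Theorem 3.6, which uses no order structure.

For necessity, let $v\in\mathcal T_K(x)$ and $A\in\mathcal L(X,\mathbb R^{n+1})$. We have to show $Av\in A\,\mathcal R_K(x)$, and we may assume $Av\neq0$. The subspace $N:=A^{-1}(\mathbb R\,Av)$ contains $v$ and is the intersection of the kernels of $n$ functionals in $X^\star$. By (1), there are $r_k\in\mathcal R_K(x)\cap N$ with $r_k\to v$. Then $Ar_k=t_k\,Av$ with $t_k\to1$. For large $k$, we obtain $r_k/t_k\in\mathcal R_K(x)$ and $A(r_k/t_k)=Av$. $\square$

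The result on intersections, cf. [6, Corollary 4.19], now follows directly.

**Corollary 4.2.** *Under Assumption 3.3, let $P=\{y\in X\mid\langle\nu_j,y\rangle\le c_j,\ j=1,\dots,q\}$ with $\nu_j\in X^\star$ and $c_j\in\mathbb R$, and suppose that $x\in P$. Then $K\cap P$ is $n$-polyhedric at $x$ for every $n\in\mathbb N_0$, and*
$$\mathcal T_{K\cap P}(x)=\mathcal T_K(x)\cap\mathcal T_P(x).$$

*Proof.* Convexity gives $\mathcal R_{K\cap P}(x)=\mathcal R_K(x)\cap\mathcal R_P(x)$, and hence the inclusion "$\subset$". Moreover,
$$\mathcal R_P(x)=\mathcal T_P(x)=\{h\in X\mid\langle\nu_j,h\rangle\le0\text{ whenever }\langle\nu_j,x\rangle=c_j\}.$$
Let $v\in\mathcal T_K(x)\cap\mathcal T_P(x)$ and $A\in\mathcal L(X,\mathbb R^m)$. Applying (7) to the map $(A,\nu_1,\dots,\nu_q)$, we find $r\in\mathcal R_{K\cap P}(x)$ with $Ar=Av$. The case $m=1$ and (S1) show that $v\in\mathcal T_{K\cap P}(x)$. The case $m=n+1$ and Lemma 4.1 give $n$-polyhedricity. $\square$

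Finally, it is observed in [6, (14)] that the original proof applies to every closed convex set $K$ and every $x\in K$ such that
$$u\in\operatorname{cl}\big(\mathcal R_K(x)\cap(u-\mathcal T_K(x))\big)\qquad\forall u\in\mathcal T_K(x),\tag{8}$$
even in the absence of a lattice structure. Our argument retains this generality. Given $v\in\mathcal T_K(x)$, the convex set $S:=\mathcal T_K(x)\cap(v-\mathcal T_K(x))$ contains $0$ and satisfies $v-S=S$. For $u\in S$ we have $u-\mathcal T_K(x)\subset v-\mathcal T_K(x)$, so (8) yields $u\in\operatorname{cl}(\mathcal R_K(x)\cap S)$. By Lemmas 3.5 and 4.1, $K$ is $n$-polyhedric at $x$ for all $n\in\mathbb N_0$.

## 5. Conclusions

Under the hypotheses of [6, Theorem 4.18], the $n$-polyhedricity of sets with bounds follows from one truncation and two separation arguments. The underlying reason is that, for each tangent direction $v$, the point $v/2$ is the centre of an order interval in which radial directions are weakly dense. Consequently, the radial cone and the tangent cone have the same image under every bounded linear map into a finite-dimensional space.
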